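\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{\mathsf{o}}
\newcommand{\Err}{\mathcal{E}}

\title{Random Access G-Networks with Many Users:\\ Load Balancing Makes Stability PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random access G-network is a buffered slotted ALOHA system in which negative signals delete packets and triggering signals move packets between users. Its stability region is known in closed form for two users. We study $N$ users with independent Bernoulli arrivals and given parameters. If all signals are negative, a greedy rule finds the largest stable load within a factor $N$. If all signals are triggering, approximating that load within a factor $2^{N^c}$ is PSPACE-hard for every fixed $c$. It is also PSPACE-hard to distinguish a stable network that carries at least $1/4$ packet per slot from an unstable one that carries at most $2^{-N}$. Probabilities are written in binary, and the hard instances use exponentially small ones. These instances have one collision channel and one class of packets, and their dynamics are monotone.
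\end{abstract}

\section{Introduction}
Dimitriou and Pappas \cite{DP} introduced the Random Access G-Network (RAGN) by adding the signals of G-networks to slotted ALOHA. A signal either deletes a packet, which models an attack, or hands it to another user, which models load balancing. In both cases the channel is lost for that slot. For two users they described the stability region by explicit linear inequalities.

Load balancing matters most when there are many users, so one wants to know what replaces those inequalities. There are grounds for hope. Classical G-networks are solved by traffic equations whatever their size, and ALOHA has explicit inner and outer bounds for any number of users. An RAGN is also monotone, which is the property behind the stochastic dominance technique.

We show that, unless P${}={}$PSPACE, no efficiently computable condition describes the $N$-user stability region, even up to an exponential factor. The cause is load balancing itself.

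\subsection{Related Work}
\paragraph{G-Networks:} Gelenbe obtained product forms for networks with negative customers \cite{G91} and with triggered movement \cite{G93}. Servers in these networks do not share a channel. As in \cite{DP}, our signals are generated independently at each user, and a delivered packet produces no signal.

\paragraph{Stability of Random Access Networks:} The two-user region without signals is due to Tsybakov and Mikhailov \cite{TM}. Dominant systems give bounds for more users \cite{RE,LE}, and so do linear Lyapunov functions \cite{KM}. Szpankowski \cite{Sz} gave an exact recursive criterion in terms of stationary laws of smaller systems, later extended to other monotone coupled queues \cite{BJL}. Bordenave, McDonald and Prouti\`ere \cite{BMP} showed that a decoupling approximation becomes exact for many small users. See \cite{XWW} for further references.

\paragraph{Computational Limits:} Stability is undecidable for general constrained random walks \cite{Ga}, for multiclass networks with buffer priorities \cite{GK}, and for signed Hawkes processes \cite{BK}. Optimal control of queueing networks is also intractable \cite{PT}. These models have freely chosen transitions, scheduling rules, inhibition or a controller, and an RAGN has none of them. We know of no earlier PSPACE-hardness result for the stability of monotone queueing networks. We use the PSPACE-completeness of quantified Boolean formulas \cite{SM}, the standard representation of a bit by two monotone wires \cite{Go}, and the classical idea of averaging over separated time scales.

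\subsection{Contributions}
\subsubsection{Stability and Stable Throughput}
Our main result, Theorem \ref{thm:main}, converts a quantified formula into an RAGN with only triggering signals. The network is stable if and only if the formula is false, and this persists when the arrival rates are changed by exponential factors. If the formula is true, the throughput of the whole channel collapses. For comparison, Theorem \ref{thm:neg} adapts known ALOHA bounds to networks with only negative signals, where a factor $N$ is easy to achieve.

\subsubsection{Queueing Analysis}
A packet learns from the channel only whether someone else is active. We show that triggers let it detect which queue is occupied. Each queue jams the channel in bursts of its own typical length, and a packet that stays with a user for about that length responds mainly to that queue. In this way the input rate of one queue can be made a product of the busy indicators of others. A slow queue then averages over the values of a faster variable, which evaluates one quantifier.

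Section \ref{sec:model} gives the model and Section \ref{sec:results} the results. Section \ref{sec:constr} builds the network, and Sections \ref{sec:channel} and \ref{sec:queue} analyse it. Section \ref{sec:con} concludes.

\section{The Mathematical Model}\label{sec:model}
Users $U_1,\dots,U_N$ have infinite buffers and share a slotted channel. Write $\bar x=1-x$. In each slot, every non-empty user $U_i$ acts independently as follows.
\begin{itemize}
\item With probability $s_i$ it generates a signal, which removes one packet from its buffer. The packet moves to $U_j$, $j\ne i$, with probability $l_{ij}$ (a \emph{triggering} signal), or is deleted with probability $l_{i0}$ (a \emph{negative} signal).
\item With probability $\bar s_i\alpha_i$ it attempts to transmit. One packet is delivered if no other user attempts and no signal is generated in that slot.
\end{itemize}
Empty users do nothing. At the end of the slot a packet arrives at $U_i$ with probability $\lambda_i$, independently of everything else. For $N=2$ this is the model of \cite{DP} with independent Bernoulli arrivals. We let each user toss its coins in every slot, and ignore them when the user is empty.

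The vector $\mathbf Q_t$ of queue lengths is a Markov chain, started at $\mathbf Q_0=0$. The network is \emph{stable} if the state $0$ is positive recurrent. For $\lambda\ne0$, the \emph{largest stable load} in direction $\lambda$ is
\[
\theta_{\max}=\sup\{\theta:\ \theta\lambda\in[0,1]^N\text{ and the network is stable with rates }\theta\lambda\}.
\]
In computational statements, $N$ is part of the input and all parameters are rationals written in binary.

For a bounded process $f=(f_t)$ and an integer $T\ge1$, define the seminorms
\[
\|f\|_T=\limsup_{H\to\infty}\frac1H\sum_{t<H}\E\Big|\frac1T\sum_{u=t}^{t+T-1}f_u\Big|,
\qquad \|f\|=\|f\|_1 .
\]
Then $\|f\|_{T'}\le\|f\|_T$ if $T$ divides $T'$, and $\|f\|_T=\|f\|$ if $f\ge0$. The \emph{frequency} of a sequence of events is the seminorm $\|\cdot\|$ of their indicators. The \emph{throughput} is the frequency of deliveries.

\begin{lemma}\label{lem:basic}
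\begin{enumerate}
\item[(a)] The network is stable if and only if $\{\mathbf Q_t\ne0\}$ has frequency less than $1$. In that case $\E\mathbf Q_t/t\to0$.
\item[(b)] Suppose that a group of users receives $A_t$ packets in slot $t$, and that on an event $E_t$ determined by $\mathbf Q_t$ it loses a packet with probability at least $\mu$. Then $\mu\|\ind_E\|\le\|A\|$.
\item[(c)] Lowering arrival rates preserves stability.
\end{enumerate}
\end{lemma}

\begin{proof}
The Ces\`aro limit of $\Prb(\mathbf Q_t=0)$ is the reciprocal of the mean return time. A stable chain is tight and has bounded increments. This gives (a). Part (b) holds because cumulative departures never exceed cumulative arrivals.

For (c), run two networks with the same coins, with more arrivals in the second. Suppose $\mathbf Q_t\le\mathbf Q'_t$. Every transfer in the first network also occurs in the second. If a user has the same queue length in both and loses a packet in the second, it loses one in the first. Hence the order is preserved, and (a) applies.
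\end{proof}

\section{Stability Conditions and Stable Throughput}\label{sec:results}
We begin with the tractable case. For $i\in S\subseteq\{1,\dots,N\}$ let
\[
\mu_i(S)=s_i+\bar s_i\alpha_i\prod_{j\in S\setminus\{i\}}\bar s_j\bar\alpha_j .
\]
Start from $S_1=\{i:\lambda_i>0\}$. While $S_k$ is non-empty, let $i_k$ maximize $\mu_i(S_k)/\lambda_i$ over $S_k$, and put $S_{k+1}=S_k\setminus\{i_k\}$. Define $\theta^*=\min_k\mu_{i_k}(S_k)/\lambda_{i_k}$. The following argument is in the spirit of \cite{RE,LE,KM}.

\begin{theorem}[Negative Signals]\label{thm:neg}
If there are no triggering signals, then $\theta^*/N\le\theta_{\max}\le\theta^*$.
\end{theorem}

\begin{proof}
Use rates $\theta\lambda$ with $\theta<\theta^*/N$. When $i_k$ is the first non-empty user in the order $i_1,i_2,\dots$, it loses a packet with probability at least $\mu_{i_k}(S_k)$. By Lemma \ref{lem:basic}(b) this situation has frequency at most $\theta/\theta^*$. Summing over $k$ and using Lemma \ref{lem:basic}(a) gives stability.

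If $\theta>\theta^*$, some $S=S_k$ has $\theta\lambda_i>\mu_i(S)$ for all $i\in S$. While the users of $S$ are all non-empty, their queues dominate a random walk with positive drift in every coordinate. With positive probability they all become large before the network empties, since $\mu_i(S)<1$ and each of them may receive an arrival in every slot. From a large starting point the walk stays positive forever with positive probability. So the state $0$ is transient.
\end{proof}

A \emph{quantified formula} has the form $\Phi=\mathsf q_1x_1\cdots\mathsf q_nx_n\,\varphi(x)$, where $\mathsf q_j\in\{\exists,\forall\}$ and $\varphi$ is a conjunction of $m$ clauses of three literals. We may assume that every variable occurs in $\varphi$. Deciding whether $\Phi$ is true is PSPACE-complete \cite{SM}.

\begin{theorem}[Triggering Signals]\label{thm:main}
Given $\Phi$ and an integer $b\ge1$, one can construct in time polynomial in $n+m+b$ an RAGN without negative signals and a vector $\lambda$ with the following properties. The number of users is $O(n+m)$ and does not depend on $b$. Also $\lambda_1=2^{-b-2}$ and $2^b\lambda\in[0,1]^N$. For all arrival rates $\lambda'$ such that
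\begin{equation}\label{eq:box}
0\le\lambda_1'\le\tfrac14,\qquad 2^{-b}\lambda_i\le\lambda'_i\le2^b\lambda_i\quad(i\ge2),
\end{equation}
\begin{enumerate}
\item[(i)] if $\Phi$ is false, the network is stable;
\item[(ii)] if $\Phi$ is true, the network is unstable and its throughput is at most $2^{-b}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
The following problems are PSPACE-hard, even without negative signals:
\begin{enumerate}
\item[(a)] approximating $\theta_{\max}$ within a factor $2^{N^c}$, for any fixed integer $c\ge1$;
\item[(b)] distinguishing a stable network with throughput at least $1/4$ from an unstable one with throughput at most $2^{-N}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $b=N^c+1$. If $\Phi$ is false then $\theta_{\max}\ge2^b$. If it is true then $\theta_{\max}\le2^{-b}$, by Lemma \ref{lem:basic}(c). For (b) take $\lambda'_1=1/4$, and note that a stable network without deletions has throughput $\sum_i\lambda'_i$.
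\end{proof}

\begin{remark}
No packet is deleted in these networks, so the corollary applies to the stable throughput region as well as to the stability region. It also limits methods of proof. Unless NP${}={}$PSPACE, no sound family of polynomial-size certificates that can be checked in polynomial time, such as efficiently checkable Lyapunov functions, proves stability of every RAGN with $\theta_{\max}\ge2^N$. The same holds for instability when $\theta_{\max}\le2^{-N}$.
\end{remark}

The rest of the paper proves Theorem \ref{thm:main}.

\section{The Network Associated with a Formula}\label{sec:constr}
Let $F_n=\varphi$ and
\[
F_{j-1}(x_1,\dots,x_{j-1})=F_j(x_1,\dots,x_{j-1},0)\circ_jF_j(x_1,\dots,x_{j-1},1),
\]
where $\circ_j$ is OR if $\mathsf q_j=\exists$ and AND otherwise. Then $F_0\in\{0,1\}$ is the truth value of $\Phi$.

\subsection{Parameters}
Put $M=3m$, $R=6n+2$ and $\beta=2^{-b-1}$. Three small powers of $1/4$, namely $\rho$, $\delta$ and $\eps$, are chosen in that order in Section \ref{sec:final}. Each is $2^{-\mathrm{poly}(n+m+b)}$. We assume throughout that $2^b\rho\le1/16$ and $\delta\le\min\{\beta^2,\,1/M,\,(2^{-b}\rho)^2/2\}$. For $1\le w\le R$ define
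\[
d_w=\delta^w,\qquad \sigma_w=\delta^{2w+1},
\]
and put
\[
\zeta=\frac{d_R}2,\qquad\eta=\delta\zeta^M,\qquad\Delta=\frac1{\sigma_R\eta},\qquad\omega=\frac\eta\Delta,\qquad p_*=(2^{-b-2}\rho)^n .
\]
Constants in $O(\cdot)$ are absolute. The letter $K$ denotes a quantity at most $2^{\mathrm{poly}(n+m+b)}$ that may depend on $\rho$ and $\delta$ but not on $\eps$. The symbol $\negl$ denotes a quantity at most $K\eps^{1/4}$. All bounds are uniform over \eqref{eq:box}.

\subsection{Users}
We say that $U_i$ \emph{sends to $U_j$ with probability $p$} if $s_il_{ij}=p$. These numbers determine $s_i$ and $l_{ij}$. Unless stated otherwise, $\alpha_i=\lambda_i=0$.

\paragraph{Ordinary user and exit.} The user $U_1$ has $s_1=0$, $\alpha_1=1/2$ and $\lambda_1=2^{-b-2}$. The \emph{exit} is a user with $s=0$ and $\alpha=1$.

\paragraph{Siren.} The \emph{siren} consists of two users. Each sends to the exit with probability $\eps^2$ and to the other with probability $1-\beta-\eps^2$. It will be overloaded exactly when $\Phi$ is true.

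\paragraph{Beacons.} A \emph{beacon} consists of a \emph{store} and two \emph{jammers}. There are $R$ beacons, numbered $w=1,\dots,R$ in any order. The store of beacon $w$ sends to its first jammer with probability $d_w\sigma_w$. Each jammer sends to the store with probability $\sigma_w$ and to the other jammer with probability $1-\sigma_w$. An occupied beacon therefore jams about a fraction $d_w$ of the slots, in bursts of mean length about $1/\sigma_w$. Let $B_t(w)$ indicate that beacon $w$ holds at least one packet at time $t$.

For $a\in\{0,1\}$, the beacons are named $Y_j^a$ $(0\le j\le n)$ and $X_j^a,Z_j^a$ $(1\le j\le n)$. With $r_j=3(n-j)+1$, we give $Y_j^a$, $X_j^a$ and $Z_j^a$ the \emph{ranks} $r_j$, $r_j+1$ and $r_j+2$. A beacon of rank $r$ has \emph{speed} $\gamma=\eps^{2r}$.

The store of a $Y$ or $Z$ beacon sends to the exit with probability equal to its speed. The store of $X_j^a$ sends to the store of $X_j^{1-a}$ with probability equal to its speed, and to the exit with probability $\gamma_0=\eps^{2(3n+2)}$. The store of $X_j^0$ has arrival rate $\rho\gamma_0$. A single packet moving between $X_j^0$ and $X_j^1$ will represent the variable $x_j$.

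\paragraph{Probes.} A \emph{probe of beacon $v$} consists of a \emph{waiting user} and a \emph{tester}. The waiting user has $s=\omega$. Its signal moves the packet to the tester with probability $2\zeta/d_v$, and to the exit otherwise. The tester has $s=\sigma_v$ and $\alpha=1$. A packet \emph{passes} the probe if it leaves the tester by a signal instead of being delivered.

\paragraph{Circuits and supply.} A \emph{circuit} consists of an entry user with $s=1$, followed by an acyclic arrangement of probes. From the entry user, and after each probe that it passes, a packet moves on to the next probe, which may depend on a fair coin. After the last probe it enters a \emph{target}, which is the store of a beacon, the first siren user, or one further user called the \emph{supply}. A packet reaching the entry user is a \emph{launch}.

The circuits are as follows, for $1\le j\le n$. Here $a,a'$ are fair bits, and $\gamma$ is the speed of the target.
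\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
Beacons probed & Target & Launch probability $\kappa$\\ \hline
one for each literal of $\varphi$ & $Y_n^0$ or $Y_n^1$ & $2^{M-1}\gamma\zeta^{-M}$\\
$X_j^0,\ Y_j^a$ & $Z_j^a$ & $4\gamma\zeta^{-2}$\\
$Z_j^a,\ X_j^1,\ Y_j^{a'}$ & $Y_{j-1}^{\,a\circ_ja'}$ & $16\gamma\zeta^{-3}$\\
$Y_0^1$ & siren & $6\gamma/(p_*\zeta)$\\
$X_1^a$ & supply & $2^{b+1}\gamma/\zeta$
\end{tabular}
\end{center}
In the first circuit the packet runs through the $M$ literal occurrences of $\varphi$. At an occurrence of $x_i$ it guesses a fresh fair bit $a$ and probes $X_i^a$. Its target is $Y_n^1$ if every clause is satisfied by its own three guesses, and $Y_n^0$ otherwise. The packet's position need only record two bits besides the current guess, so $O(m)$ probes suffice.

The speed of the siren is $\eps^2$. The supply sends to the entry user of each circuit in the first four rows with that circuit's probability $\kappa$. Its speed $\gamma_S$ is the sum of these probabilities, so $\eps^2\le\gamma_S\le K\eps^2$. In the last row, $\kappa$ is the external arrival rate of the entry user.

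This completes the construction. From now on we use arrival rates satisfying \eqref{eq:box}, and in the last row $\kappa$ means the rate actually used. Let $I_t$ indicate that the supply is non-empty.

\section{Analysis of the Channel}\label{sec:channel}
\subsection{A single probe}
Let $\chi_w(t)$ indicate that the coin of store $w$ calls for sending to the jammer. Let $\xi_w(t)$ be a Bernoulli$(\sigma_w)$ coin that decides whether the first non-empty jammer of beacon $w$ returns its packet. If both jammers are non-empty, the second uses a separate coin. The number of packets in the two jammers is then at most $e_w(t)$, the stationary solution of
\[
e_w(t+1)=(e_w(t)-\xi_w(t))^++\chi_w(t).
\]
The chains $e_w$ are independent. Their balance equations give $\Prb(e_w\ge k)\le d_w^k$, so $\E e_w\le2d_w$.

Call a slot \emph{noisy} if the coin of $U_1$ calls for a transmission or the coin of a siren user calls for a signal. Slots are noisy independently, with probability $1-\beta^2/2$. For a set $S$ of beacons, a slot is \emph{$S$-free} if it is not noisy and $e_w=\chi_w=0$ for all $w\in S$. It is \emph{free} if this holds for the set of all beacons.

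Starting at any time, let $J_S$ count the slots up to and including the first $S$-free one, and let $W_S=\sum_{w\in S}e_w/\sigma_w$. Then
\begin{equation}\label{eq:drift}
\E[J_S\mid (e_w)_w]\le2W_S+8\beta^{-2}.
\end{equation}
To see this, set the right side to zero after the first $S$-free slot. Until then it has drift at most $-1$. Indeed, $W_S$ gains on average at most $2\delta$ per slot and loses on average at least $1$ when it is positive. When $W_S=0$, the slot is $S$-free with probability at least $\beta^2/4$. By \eqref{eq:drift} and Markov's inequality,
\begin{equation}\label{eq:free}
\Prb(\text{a given interval of $\Delta$ slots has no free slot})=O(\eta).
\end{equation}

Consider a test of beacon $v$ starting at time $\tau$. Unless it delivers the packet, the tester attempts in the slots $[\tau,\tau+\ell)$ and signals in slot $\tau+\ell$, where $\Prb(\ell=k)=\sigma_v(1-\sigma_v)^k$ for $k\ge0$. Define three events.
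\begin{itemize}
\item $\mathcal G_v$: there is a slot in $[\tau-\Delta,\tau)$ with $\chi_v+\xi_v>0$, the last such slot has $\xi_v=0$, and $\xi_v=0$ throughout $[\tau,\tau+\ell)$.
\item $\mathcal H_v^1$: no slot in $[\tau,\tau+\ell)$ is free.
\item $\mathcal H_v^0$: no slot in $[\tau,\tau+\ell)$ is $\{w:w\ne v\}$-free.
\end{itemize}
If beacon $v$ stays occupied, then on $\mathcal G_v$ one of its jammers is non-empty throughout $[\tau,\tau+\ell)$, and the packet passes. The other two events will give upper bounds.

\begin{lemma}\label{lem:probe}
We have $\Prb(\mathcal G_v)\ge d_v(\frac12-O(\delta))$, $\Prb(\mathcal H_v^1)\le d_v(\frac12+O(\delta))$ and $\Prb(\mathcal H_v^0)=O(\delta d_v)$.
\end{lemma}

\begin{proof}
The probability that $\xi_v=0$ for $\Delta$ consecutive slots is at most $\eta\le\delta d_v$. Hence
\[
\Prb(\mathcal G_v)\ge\frac{d_v(1-\sigma_v)}{1+d_v-d_v\sigma_v}\cdot\frac1{2-\sigma_v}-\eta,
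\]
which gives the first bound.

Beacons $w>v$ are rarely heard. The probability that one of them has $e_w+\chi_w>0$ during the test is at most $\sum_{w>v}(d_w+d_w\sigma_w/\sigma_v)=O(\delta d_v)$. We may therefore ignore them.

Beacons $w<v$ have short bursts:
\begin{equation}\label{eq:short}
\sigma_v\,\E\big[2W_{\{w<v\}}+8\beta^{-2}\big]\le4\sum_{w<v}\delta^{2v-w}+8\delta^{2v}=O(\delta d_v).
\end{equation}
Since $\Prb(\ell<J_S\mid J_S)\le\sigma_vJ_S$, the bound for $\mathcal H_v^0$ follows from \eqref{eq:drift}.

For $\mathcal H_v^1$ use $S=\{w\le v\}$. The case $e_v(\tau)=0$ contributes $O(\delta d_v)$ in the same way, and the case $e_v(\tau)\ge2$ has probability at most $d_v^2$. Condition on the remaining case $e_v(\tau)=1$, which has probability at most $d_v$. Let $\tau'\ge\tau$ be the first slot with $\xi_v=1$. The event $\tau+\ell\le\tau'$ has probability $1/(2-\sigma_v)$. On its complement, apply \eqref{eq:drift} at time $\tau'+1$. At that time $e_v$ has mean $d_v$ and the other chains are stationary. By \eqref{eq:short}, the conditional probability that the test goes on past $\tau'$ and still meets no $S$-free slot is at most $2d_v+O(\delta d_v)=O(\delta)$.
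\end{proof}

\subsection{The output of a circuit}
Consider a circuit whose random route probes beacons $v_1,\dots,v_k$. For a target $y$, put
\[
f_t(y)=\E_{\rm route}\Big[\ind\{\text{the route ends at }y\}\prod_{i=1}^kB_t(v_i)\Big],
\]
where only the fair bits are averaged. Let $A_t(y)$ be the number of packets that the circuit puts into $y$ in slot $t$. Let $\hat I=I$ for circuits fed by the supply, and $\hat I=1$ for the circuit that feeds it.

\begin{lemma}\label{lem:circuit}
If $y$ has speed $\gamma$ and $T\ge\eps^{-1/2}/\gamma$, then
\[
\|A(y)-\kappa\zeta^k\hat If(y)\|_T\le\kappa\zeta^k\,O(k\delta)+\gamma\,\negl .
\]
Moreover, the event that the exit or some circuit user is non-empty has frequency $O(\eta)+\negl$.
\end{lemma}

\begin{proof}
\emph{Step 1: circuit packets are rare.} Call the following coin outcomes \emph{slow}: an external arrival at a user other than $U_1$, a signal of the supply, a move from the siren to the exit, and a signal of a store that is not directed to its jammer. Their total probability per slot is $\Lambda\le K\eps^2$.

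Each circuit user receives each launched packet at most once and has $s\ge\omega$. By Lemma \ref{lem:basic}(b), it is non-empty with frequency at most $\Lambda/\omega$. Suppose that the exit is non-empty at time $t$. Then the next $\Delta$ slots contain no free slot, or they contain a slow outcome, a non-empty circuit user or a delivery by the exit. Such deliveries have frequency at most $\Lambda$. Together with \eqref{eq:free}, this proves the second assertion.

\emph{Step 2: regular launches.} For a launch in slot $u$, follow a virtual packet that obeys the coins of the circuit users but is never delivered by a tester. Let $\tau_i$ be the start of its $i$th test. Call it \emph{timely} if each of its waits lasts more than $\Delta$ and at most $1/(\omega\eta)$ slots, and each of its tests has $\ell\le\Delta$. This fails with probability $O(k\eta)$. A timely packet finishes within $D$ slots, for a deterministic $D\le K$.

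Call the launch \emph{regular} if:
\begin{itemize}
\item the exit and all circuit users are empty at time $u$;
\item no other slow outcome occurs in $[u,u+D]$;
\item the virtual packet is timely, and each interval $[\tau_i-\Delta,\tau_i)$ contains a free slot.
\end{itemize}
The launch coin is independent of the past. By Step 1 and \eqref{eq:free}, irregular launches have frequency at most $\kappa(O(k\eta)+\negl)$.

After a regular launch, every beacon keeps the same number of packets until the launched packet leaves the circuit. Its attempts can be spoiled only by noisy slots and by occupied beacons.

\emph{Step 3: two comparison counts.} Let $A_u^-$ and $A_u^+$ be indicators that both require a launch at $u$ whose virtual packet is timely and reaches $y$. For $A_u^-$, require in addition that $B_u(v_i)=1$ and $\mathcal G_{v_i}$ hold at each test. For $A_u^+$, require $\mathcal H_{v_i}^{B_u(v_i)}$ at each test, computed with all chains $e_w$ restarted from zero at time $\tau_i-\Delta$. Restarting only lowers these chains, and it changes nothing after a free slot. So for a regular launch,
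\[
A_u^-\le\ind\{\text{the real packet reaches }y\}\le A_u^+ .
\]

The waits are independent of the beacon and noise coins, and timeliness makes the intervals used by successive tests disjoint. We may therefore condition probe by probe. Lemma \ref{lem:probe} and the routing probability $2\zeta/d_v$ give a factor at least $\zeta(B_u(v)-O(\delta))$ for $A_u^-$, and at most $\zeta(B_u(v)+O(\delta))$ for $A_u^+$. With $\mathcal F_u$ the history before slot $u$,
\begin{align*}
\E[A_u^-\mid\mathcal F_u]&\ge\kappa\zeta^k\hat I_u\,\big(f_u(y)-O(k\delta)\big),\\
\E[A_u^+\mid\mathcal F_u]&\le\kappa\zeta^k\hat I_u\,\big(f_u(y)+O(k\delta)\big).
\end{align*}
The variables $A_u^\pm-\E[A_u^\pm\mid\mathcal F_u]$ have variance at most $\kappa$ and are uncorrelated at lags greater than $D$. Their averages over $T$ slots have mean absolute value $O(\sqrt{D\kappa/T})$. Counting regular packets at launch instead of on arrival costs $O(D\kappa/T)$. Since $\kappa\le K\gamma$, both terms are $\gamma\,\negl$. Finally $\eta\le\delta\zeta^k$, so irregular launches also fit within the stated error.
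\end{proof}

\section{Queueing Analysis}\label{sec:queue}
Put $T_r=\eps^{-2r-1}$ and $\|\cdot\|_{(r)}=\|\cdot\|_{T_r}$. A process \emph{has rank at least $r$} if it changes value with frequency at most $K\eps^{2r}$. This holds for $B(w)$ when beacon $w$ has rank $r$. A process of rank greater than $r$ changes within a window of length $T_r$ with frequency $\negl$. Hence, if $|f|,|h|\le1$ and $h$ has rank greater than $r$,
\begin{equation}\label{eq:slow}
\|hf\|_{(r)}\le\|f\|_{(r)}+\negl .
\end{equation}
This inequality lets us multiply averages without proving any independence between beacons.

\subsection{The variables}
Let $N_j$ be the total number of packets in $X_j^0$ and $X_j^1$. Let $L$ indicate that $N_j=1$ for all $j$. It has rank at least $3n+2$. When $L=1$, define $x_j$ as the superscript of the occupied beacon of pair $j$. Call the network \emph{crowded} if every $N_j\ge1$ and some $N_j\ge2$.

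\begin{lemma}\label{lem:var}
The process $L$ has a limiting mean $p_L\ge p_*$, and $\|L-p_L\|_T\to0$ as $T\to\infty$. The network is crowded with frequency $p_c\le2^{O(nb)}\rho\,p_*$. For all $j$ and $a$,
\begin{equation}\label{eq:coin}
\|L\,(B(X_j^a)-\tfrac12)\|_{(r_j+1)}=O(\delta)+\negl .
\end{equation}
\end{lemma}

\begin{proof}
The users of the $X$ beacons never transmit and are not targets. So the $n$ pairs are independent Markov chains. Pair $j$ has arrival rate $\rho_j\gamma_0$, where $2^{-b}\rho\le\rho_j\le2^b\rho$. By Lemma \ref{lem:basic}(b), one of its stores is non-empty with frequency at most $\rho_j$. One of its jammers is non-empty with frequency at most $2\delta\le\rho_j^2$. The pair is therefore positive recurrent, and it is aperiodic. In equilibrium $\Prb(N_j\ge1)\le2\rho_j$.

Balancing the changes of $(N_j-1)^+$, and then those of $\ind\{N_j\ge1\}$, gives
\[
\Prb(N_j\ge2)\le\rho_j\Prb(N_j\ge1)+2\delta\le3\rho_j^2,\qquad
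\rho_j\Prb(N_j=0)\le2\,\Prb(N_j\ge1).
\]
Thus $\Prb(N_j=1)\ge\rho_j/4$. Independence gives $p_L\ge p_*$ and $p_c\le3n2^{n-1}(2^b\rho)^{n+1}$, and the ergodic theorem gives the limit in $T$.

For \eqref{eq:coin}, let $\gamma$ be the speed of $X_j^a$ and take a window of length $T=1/(\gamma\eps)$. If $L=1$ throughout, the numbers of moves in the two directions differ by at most one. Each number equals $\gamma$ times the time for which the sending store is non-empty, plus a martingale of mean absolute value at most $\sqrt{\gamma T}$. The two stores are therefore occupied for equal fractions of the window, up to a mean error $O(\sqrt\eps)$. Time spent in jammers contributes $O(\delta)$, and windows in which $L$ changes contribute $\negl$.
\end{proof}

\subsection{A beacon averages its input}
\begin{lemma}\label{lem:store}
Let $y$ be a $Y$ or $Z$ beacon of rank $r$ and speed $\gamma$. Let $h$ be a $[0,1]$-valued process of rank greater than $r$. If $\|A(y)-\gamma h\|_T\le\gamma\Err$ for $T=\eps^{-1/2}/\gamma$, then
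\[
\|B(y)-h\|_{(r)}\le3\Err+3\delta+\negl .
\]
\end{lemma}

\begin{proof}
Call a slot an \emph{opportunity} if the coin of the store calls for sending to the exit and $e_y=0$. At an opportunity, the beacon loses a packet unless it is empty. Cut a window of length $T_r$ into $\eps^{-1/2}$ blocks of length $T$. Let block $i$ contain $a_i$ arrivals and $o_i$ opportunities, and let $c_i$ count the departures in blocks $1,\dots,i$. If an opportunity in block $i+1$ is wasted, all earlier arrivals have left. Hence $c_{i+1}\ge\min\{c_i+o_{i+1},\,a_1+\dots+a_i\}$, and by induction
\begin{equation}\label{eq:blocks}
c_{i+1}\ge\sum_{i'\le i}\min\{a_{i'},o_{i'+1}\}.
\end{equation}
Also $\E|o_i-\gamma T|\le\gamma T\delta+\sqrt{\gamma T}$.

Let $C_t$ indicate a departure from the beacon in slot $t$, and let $G$ be the average of $C-\gamma h$ over the window. The process $h$ is at most $1$ and is constant on the window except with frequency $\negl$. So \eqref{eq:blocks} bounds the long-run mean of the negative part $G^-$ by $\gamma(\Err+\delta+\negl)$. Cumulative departures never exceed cumulative arrivals, so the long-run mean of $G$ is at most $\gamma\Err$. From $|G|=G+2G^-$ we get
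\[
\|C-\gamma h\|_{(r)}\le\gamma(3\Err+2\delta+\negl).
\]
Finally, $C_t-\gamma\ind\{\text{store non-empty}\}$ is a martingale difference of variance at most $\gamma$, so its seminorm $\|\cdot\|_{(r)}$ is $\gamma\,\negl$. The last indicator differs from $B_t(y)$ only when $e_y>0$, which has probability at most $\delta$.
\end{proof}

The supply is overloaded while $L=1$, although it is almost always empty. This makes the launch rates insensitive to the choice of $\lambda'$.

\begin{lemma}\label{lem:supply}
We have $\|L(1-I)\|=O(4^b\delta)+\negl$ and $\|I\|=O(8^b\rho)+\negl$.
\end{lemma}

\begin{proof}
For the circuit that feeds the supply, $2\gamma_S\le\kappa\zeta\le2^{2b+1}\gamma_S$ and $L/2\le f\le\ind\{N_1\ge1\}$. The second bound follows from Lemmas \ref{lem:circuit} and \ref{lem:basic}(b), since $N_1\ge1$ has frequency at most $2^{b+1}\rho$.

For the first bound, use windows of length $\eps^{-3}$ and blocks of length $\eps^{-5/2}$. By Lemma \ref{lem:circuit}, the input rate in a block is at least $\gamma_SL$, up to a mean error $\gamma_S(O(4^b\delta)+\negl)$. Apply \eqref{eq:blocks} with the signal coins of the supply as opportunities. The same lower bound then holds for the departure rate in the window. That rate equals $\gamma_S$ times the average of $I$, up to a martingale error $\gamma_S\,\negl$. Restricting to windows on which $L=1$ proves the claim.
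\end{proof}

\subsection{Evaluation of the formula}
Put $V_j^a=L\,\ind\{F_j(x_1,\dots,x_j)=a\}$, which has rank greater than $r_j$. Put also
\[
P_j^{c,a}=L\,\ind\{F_j(x_1,\dots,x_{j-1},c)=a\},
\]
which has rank greater than $r_j+3=r_{j-1}$.

\begin{lemma}\label{lem:eval}
For all $j$ and $a$, the quantities
\[
\|B(Y_j^a)-\tfrac12V_j^a\|_{(r_j)},\qquad
\|IB(Y_j^a)-\tfrac12V_j^a\|_{(r_j)},\qquad
\|B(Z_j^a)-\tfrac12P_j^{0,a}\|_{(r_j+2)}\quad(j\ge1)
\]
are at most $\Err_*=2^{O(n)}\big(2^M(p_c+M\delta)+4^b\delta\big)+\negl$.
\end{lemma}

\begin{proof}
Let $\Err_j$ be $4^b\delta$ plus the maximum over $a$ of the first quantity. We use downward induction on $j$.

For $j=n$, consider $f(Y_n^a)$. It vanishes if some $N_i=0$, because every variable occurs in $\varphi$. If $L=1$, only the correct sequence of guesses contributes, and $f(Y_n^a)=2^{-M}V_n^a$. In the crowded case it is at most $1$. Therefore
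\[
\|2^{M-1}If(Y_n^a)-\tfrac12V_n^a\|\le2^Mp_c+\|L(1-I)\| .
\]
Lemmas \ref{lem:circuit}, \ref{lem:store} and \ref{lem:supply} give $\Err_n=O(2^M(p_c+M\delta)+4^b\delta)+\negl$.

Now fix $j$ and put $r=r_j$. Write $f\sim_sg$ if $\|f-g\|_{(s)}=O(\Err_j)+\negl$. This relation persists when $s$ increases. Since $(1-L)V_j^a=0$, inequality \eqref{eq:slow} gives $\|(1-L)B(Y_j^a)\|\le\Err_j+\negl$. With Lemma \ref{lem:supply}, this shows
\begin{equation}\label{eq:dropI}
IB(Y_j^a)\sim_r\tfrac12V_j^a .
\end{equation}

Let $j\ge1$. We have $B(X_j^c)V_j^a=B(X_j^c)P_j^{c,a}$. By \eqref{eq:slow} and \eqref{eq:coin},
\begin{equation}\label{eq:branch}
IB(X_j^c)B(Y_j^a)\ \sim_r\ \tfrac12B(X_j^c)P_j^{c,a}\ \sim_{r+1}\ \tfrac14P_j^{c,a}.
\end{equation}
For the target $Z_j^a$, the rate in Lemma \ref{lem:circuit} divided by the speed is $2IB(X_j^0)B(Y_j^a)$. By \eqref{eq:branch} and Lemma \ref{lem:store},
\begin{equation}\label{eq:Z}
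B(Z_j^a)\sim_{r+2}\tfrac12P_j^{0,a}.
\end{equation}
For the target $Y_{j-1}^c$, the rate divided by the speed is
\begin{align*}
4\sum_{a\circ_ja'=c}B(Z_j^a)\,IB(X_j^1)B(Y_j^{a'})
&\ \sim_{r+1}\sum_{a\circ_ja'=c}B(Z_j^a)P_j^{1,a'}\\
&\ \sim_{r+2}\ \frac12\sum_{a\circ_ja'=c}P_j^{0,a}P_j^{1,a'}=\frac12V_{j-1}^c .
\end{align*}
The first step uses \eqref{eq:branch} and \eqref{eq:slow} with $h=B(Z_j^a)$. The second uses \eqref{eq:Z} and \eqref{eq:slow} with $h=P_j^{1,a'}$. Lemmas \ref{lem:circuit} and \ref{lem:store} now give $\Err_{j-1}=O(\Err_j)+\negl$. In both uses of Lemma \ref{lem:store}, the block length is a multiple of the preceding window lengths. Iterating $n$ times, and using \eqref{eq:dropI} and \eqref{eq:Z}, completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:final}
Let $A$ be the input of the siren. Since $V_0^1=F_0L$, Lemmas \ref{lem:circuit} and \ref{lem:eval} give, for every multiple $T$ of $T_{r_0}$,
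\begin{equation}\label{eq:siren}
\Big\|A-\frac{3\eps^2}{p_*}F_0L\Big\|_T\le\eps^2\big(O(\Err_*/p_*)+\negl\big).
\end{equation}
Each beacon is occupied with frequency at most $2^{b+1}\rho+\Err_*$. By Lemmas \ref{lem:circuit} and \ref{lem:supply}, the frequency with which some user other than $U_1$ and the siren is non-empty is at most
\begin{equation}\label{eq:rest}
R(2^{b+1}\rho+\Err_*)+O(8^b\rho+\eta)+\negl .
\end{equation}

Recall that $p_c/p_*\le2^{O(nb)}\rho$. We can therefore choose first $\rho$, then $\delta$, then $\eps$, so that the right side of \eqref{eq:siren} is at most $\beta\eps^2/4$ and \eqref{eq:rest} is at most $1/8$. We also take $\eps$ small enough that all signal probabilities and all $2^b\lambda_i$ are at most $1$. At each stage the coefficient to be overcome is at most $2^{\mathrm{poly}(n+m+b)}$. So the exponents of $\rho$, $\delta$ and $\eps$ can be fixed polynomials in $n+m+b$, and the network can be written down in polynomial time.

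\emph{Suppose that $\Phi$ is false.} Then $\|A\|\le\beta\eps^2/4$. A non-empty siren loses a packet with probability at least $\eps^2$, so it is non-empty with frequency at most $\beta/4\le1/8$. When $U_1$ is the only non-empty user, it delivers with probability $1/2$, so this situation has frequency at most $2\lambda'_1\le1/2$. The network is thus non-empty with frequency at most $3/4$. It is stable by Lemma \ref{lem:basic}(a).

\emph{Suppose that $\Phi$ is true.} By \eqref{eq:siren} and $p_L\ge p_*$, the siren receives packets at a long-run rate of at least $(3-\beta/4)\eps^2$. It loses them at a rate of at most $2\eps^2$. Its mean backlog grows linearly, so the network is unstable.

It remains to bound the throughput. Let $T\to\infty$ in \eqref{eq:siren} and use Lemma \ref{lem:var}. By Markov's inequality, windows of length $T$ with at most $\frac52\eps^2T$ arrivals have limiting frequency at most $\beta/2$. The siren's coins call for fewer than $\frac52\eps^2T$ moves to the exit, with probability tending to $1$. The siren is non-empty at the end of any window with more arrivals than such moves. Hence it is empty with frequency at most $\beta/2$. When it is non-empty, it silences the channel with probability at least $1-\beta$. The throughput is therefore at most $3\beta/2\le2^{-b}$. \qed

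\section{Conclusions and Future Directions}\label{sec:con}
The two kinds of signal in an RAGN have very different computational effects. With negative signals alone, the stability region can be located within a factor $N$ by a greedy rule. With triggering signals, locating it within an exponential factor is PSPACE-hard. Thus the monotonicity behind the dominance technique does not make the many-user problem tractable, unless P${}={}$PSPACE.

Our theorem is a worst-case result. It uses exponentially small probabilities, a prescribed routing of the triggers, and prescribed transmission probabilities. We do not know whether the hardness persists when all non-zero probabilities are at least $1/\mathrm{poly}(N)$, or when one takes the closure over transmission probabilities as in \cite{DP}. It is also open whether the approximation problem belongs to PSPACE.

\end{document}
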